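\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[authoryear]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathrel{\perp\mkern-10mu\perp}}
\newcommand{\eqd}{\overset{\mathcal{D}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{\textbf{Identifiability of causal effects with multiple causes, a binary outcome and an unknown link}}
\author{Claude}
\date{Autonomous unpublished manuscript}
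\maketitle

\begin{abstract}
When several treatments share an unmeasured confounder, their joint distribution carries information about it, but in general not enough to determine their effects. For a binary outcome, the effects are known to be identifiable if the confounder is scalar, the treatment model is Gaussian, the link is known and is not the probit, and the sign of the confounding is given. We drop all of these requirements. The confounder may have any dimension, and its distribution, the distributions of the treatment errors and the link may all be unknown. Under tail, rank and non-degeneracy conditions, we find the exact identified set and a necessary and sufficient condition for identifiability. The only obstruction is an independent Gaussian component of the confounder that acts solely on treatments with Gaussian errors. In particular, with a scalar confounder, one confounded treatment that is not Gaussian is enough. The proof replaces the treatment model by a limiting model in which the latent continuous outcome can be recovered from its sign.
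\end{abstract}

\section{Introduction}

An observational study can rarely record every common cause of treatment and outcome, and the omitted ones can make the causal effect impossible to recover. The usual remedies bring in extra variables, such as instruments \citep{angrist1996} or negative controls \citep{miao2018}, or settle for a range of effects through a sensitivity analysis.

\citet{wang2019} propose to learn about the confounder from the dependence among multiple treatments, and \citet{damour2019} shows that this alone does not identify their effects. \citet{miao2023} restore identification with auxiliary variables or with treatments that have no effect, and \citet{zheng2025} bound the effects under a copula model. \citet[Theorem 1]{kong2022} obtain point identification without such variables or treatments when the outcome follows a binary choice model. They assume a scalar Gaussian confounder, Gaussian treatment errors, a known link other than the probit, and a known sign of the confounding. \citet[Supplement, Example S.5]{miao2023} show that this result does not carry over to a multivariate Gaussian confounder. More is known when the outcome is continuous and linear, where non-Gaussianity identifies errors-in-variables regressions \citep{reiersol1950,benmoshe2021} and some models with hidden confounders \citep{hoyer2008,shuai2023}. Those arguments use moments or characteristic functions of the continuous outcome, which are unavailable when only its sign is seen. \citet{khan2020} study factor structures in binary response models, with one binary treatment and with exogenous regressors.

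In this paper, we study the model of \citet{kong2022} with a confounder of any dimension and with every distribution in it unknown, including the link. We describe all the causal models that fit the observed distribution, and deduce a necessary and sufficient condition for identifiability. Their theorem is the scalar Gaussian case of this description. That case turns out to be the hard one: if the scalar confounder, or the error of one confounded treatment, is not Gaussian, then neither the link nor the sign needs to be known, and the probit is no exception. Our criterion has the same form as those of \citet{reiersol1950} and \citet{benmoshe2021}, in that identification fails only when a Gaussian variable can be moved from one part of the model to another. The main new step is Lemma \ref{lem:key}, which supplies a special regressor in the sense of \citet{lewbel2000} even when every treatment is confounded. It is a form of identification at infinity \citep{chamberlain1986}.

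\section{Framework}

We observe treatments $A=(A^{(1)},\ldots,A^{(p)})^{\T}$ and a binary outcome $Y=Y(A)$, where $Y(a)$ denotes the potential outcome at $a\in\R^p$. The target is the function $a\mapsto E\{Y(a)\}$. Measured covariates are added at the end of \S\ref{sec:main}. All confounding is due to a latent vector $U\in\R^k$.

\begin{assumption}[Latent ignorability]\label{ass:ign}
$Y(a)\ind A\mid U$ for every $a$.
\end{assumption}

The treatments follow the factor model
\begin{equation}\label{eq:A}
A=\Theta U+\epsilon,\qquad E(U)=0,\qquad \cov(U)=I_k,
\end{equation}
where $\Theta$ has rows $\theta_1^{\T},\ldots,\theta_p^{\T}$, and $U,\epsilon_1,\ldots,\epsilon_p$ are mutually independent. The errors $\epsilon_j$ are non-degenerate but need not have moments. The coordinates of $U$ may be dependent, and $U$ need not have a density. By shifting $A$, we take every normal error to have mean zero.

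We call $\epsilon_j$ \emph{regular} if it has a positive continuous density $f_j$, differentiable outside a bounded set, such that for some $\kappa_j\geq0$ the limits
\begin{equation}\label{eq:regular}
\lambda_j^{\pm}=\lim_{z\to\pm\infty}\{(\log f_j)'(z)+\kappa_jz\}
\end{equation}
exist and are finite. A centred normal error is regular, with $\kappa_j=1/\var(\epsilon_j)$ and $\lambda_j^\pm=0$. Every finite normal mixture is regular, with $1/\kappa_j$ its largest component variance. Logistic, Laplace and Student $t$ errors are regular with $\kappa_j=0$. Only some of the errors will have to be regular; the others may be arbitrary, and for them we put $\kappa_j=0$. Let
\[
K=\mathrm{diag}(\kappa_1,\ldots,\kappa_p),\qquad M=I_k+\Theta^{\T}K\Theta .
\]

Let $\cG$ consist of $0$ and all $h\in\R^k$ such that $h^{\T}U$ is normal and independent of the projection of $U$ onto the orthogonal complement of $h$. This is a linear subspace; see the Appendix. Identifiability is governed by the smaller subspace
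\[
\cH=\{h\in\cG:\ \theta_j^{\T}h=0\text{ whenever }\epsilon_j\text{ is not normal}\}.
\]

\section{Identification with an unknown link}\label{sec:main}

For the outcome we assume
\begin{equation}\label{eq:Y}
Y(a)=1(T\leq\alpha+\beta^{\T}a+\gamma^{\T}U),\qquad T\ind(U,\epsilon),
\end{equation}
where $T$ has an arbitrary distribution function $G$. Then Assumption \ref{ass:ign} holds and $E\{Y(a)\}=E\{G(\alpha+\beta^{\T}a+\gamma^{\T}U)\}$. We say that $T$ has a \emph{normal component} if it is distributed as a sum of two independent variables, one of which is normal with positive variance.

To state our non-degeneracy condition, define
\[
b=\beta+K\Theta(\Theta^{\T}\beta+\gamma),\qquad
\cE=\{e\in\R^p:\ \Theta^{\T}Ke\in\cG,\ e_j=0\text{ if }\epsilon_j\text{ is not regular}\}.
\]
Shifting $(U,\epsilon)$ by $(\Theta^{\T}Ke,e)$ shifts the index $\beta^{\T}A+\gamma^{\T}U$ by $b^{\T}e$. Given $e\in\cE$, let $\Theta^*$ be obtained from $\Theta$ by setting to zero each row $j$ with $e_j\neq0$ and $\kappa_j=0$. We call $e\in\cE$, possibly zero, \emph{admissible} if
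\begin{itemize}
\item[(i)] $b^{\T}e=0$;
\item[(ii)] $b^{\T}d\neq0$ for some $d\in\cE$ such that $d_j=0$ whenever $\epsilon_j$ is not normal and $e_j=0$;
\item[(iii)] $\Theta^*$ has rank $k$ after any one of its rows is deleted.
\end{itemize}
We use the following conditions.
\begin{itemize}
\item[(A1)] After any one row of $\Theta$ is deleted, there remain two disjoint sets of rows of rank $k$.
\item[(A2)] $E\{\exp(\rho\|U\|)\}<\infty$ for some $\rho>\sum_j\max(|\lambda_j^+|,|\lambda_j^-|)\|\theta_j\|$, the sum being over the regular errors.
\item[(A3)] An admissible vector exists. If $\cG\neq\{0\}$, then for each non-normal $\epsilon_j$ there is an admissible vector with $e_j=0$.
\end{itemize}

A \emph{structure} is a choice of $k$, of the coefficients and of the distributions in \eqref{eq:A} and \eqref{eq:Y} that satisfies (A1). Two structures are \emph{equivalent} if they give the same distribution of $(A,Y)$. A quantity is \emph{identifiable} if it has the same value in all structures equivalent to the true one. Conditions (A2) and (A3) are imposed on the true structure only. Since $U$ can be rotated, $\gamma$ can at best be identified through $\Theta\gamma$. Our main result is as follows.

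\begin{theorem}\label{thm:main}
Suppose that models \eqref{eq:A} and \eqref{eq:Y} and conditions (A1)--(A3) hold.
\begin{itemize}
\item[(a)] If $G$ is unknown, the function $a\mapsto E\{Y(a)\}$ is identifiable if and only if either $\cH=\{0\}$, or $\gamma$ is orthogonal to $\cH$ and $T$ has no normal component.
\item[(b)] If $G$ is known and non-degenerate, $(\alpha,\beta,\Theta\gamma)$ is identifiable if and only if either $\cH=\{0\}$, or $\gamma$ is orthogonal to $\cH$ and $T$ is not normal. In that case $E\{Y(a)\}$ is also identifiable.
\end{itemize}
\end{theorem}

Apart from the boundary case in which $\gamma$ is orthogonal to $\cH$, the criterion is $\cH=\{0\}$. The proof shows that whether this holds is determined by the distribution of $A$ alone. It holds if $U$ has no independent Gaussian component, or if $k$ treatments with linearly independent loadings have non-normal errors. When $k=1$, it holds as soon as one treatment with $\theta_j\neq0$ is not normally distributed.

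Condition (A1) is that of \citet{anderson1956}; for $k=1$ it asks for three non-zero loadings. Condition (A2) holds for every $U$ that is bounded, normal or a finite normal mixture. With normal or $t$ errors, any exponential moment suffices. The next result shows that (A3) extends the non-degeneracy condition of \citet{kong2022}, and that it excludes only a null set of coefficients once $k+2$ errors are regular.

\begin{proposition}\label{prop:A3}
\begin{itemize}
\item[(a)] Assume (A1). If $b^{\T}d\neq0$ for some $d\in\cE$ supported on the treatments with normal errors, then (A3) holds. If $(U,\epsilon)$ is normal, (A3) holds if and only if $\pr(Y=1\mid A)$ is not constant.
\item[(b)] Fix the distributions of $U$ and $\epsilon$. If $p\geq\max(2k+1,4)$ and at least $k+2$ errors are regular, then (A1) and (A3) hold for Lebesgue almost every $(\Theta,\beta,\gamma)$. The same is true for $k=1$ and $p=3$ if all errors are regular and at most one $\kappa_j$ is zero.
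\end{itemize}
\end{proposition}

For an explicit example, let $k=1$ with at least four non-zero loadings, and let three treatments with $\beta_j\neq0$ have logistic, Laplace or $t$ errors. Write $\delta_j$ for the $j$th unit vector. For any two of the three, say $i$ and $j$, the vector $e=\beta_j\delta_i-\beta_i\delta_j$ is admissible with $d=\delta_i$, so (A3) holds.

Theorem \ref{thm:main} follows from a description of the whole identified set. Write $\phi_V$ for the characteristic function of $V$, mark a second structure with tildes, and put
\[
q(h)=h^{\T}Mh-2\gamma^{\T}h .
\]

\begin{theorem}\label{thm:set}
Under the assumptions of Theorem \ref{thm:main}, a structure is equivalent to the true one if and only if, after an orthogonal transformation of its confounder, it has the same $\Theta$ and the same distribution of $(U,\epsilon)$, and there are $c>0$ and $h\in\cH$ with
\begin{gather}
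\wt\beta=c(\beta+K\Theta h),\qquad \wt\gamma=c(\gamma-Mh),\label{eq:coef}\\
\phi_{(\wt T-\wt\alpha)/c}(s)=\phi_{T-\alpha}(s)\exp\{q(h)s^2/2\}\qquad(s\in\R).\label{eq:link}
\end{gather}
The pair $(c,h)$ is determined by $(\wt\beta,\wt\gamma)$.
\end{theorem}

The argument has four steps. The first identifies the treatment model from the distribution of $A$, along the lines of \citet{anderson1956} and \citet{kotlarski1967}. The second moves $(U,\epsilon)$ to infinity in an admissible direction, which leaves the index unchanged. The errors that move behave in the limit like normal errors. In the third step, these yield a linear combination of the treatments that shifts the index independently of everything else, and so reveals the joint distribution of the treatments and the latent continuous outcome up to scale. The fourth step solves a functional equation of the kind treated by \citet{kagan1973}.

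The second step is the following lemma. Given $e\in\cE$, let $J=\{j:e_j\neq0\}$ and $J_0=\{j\in J:\kappa_j=0\}$. For $j\in J$, let $\lambda_j$ be $\lambda_j^+$ or $\lambda_j^-$ according to the sign of $e_j$, and put $x_0=-\sum_{j\in J}\lambda_j\theta_j$. With $F$ the distribution of $U$, define the \emph{limiting treatment model}
\begin{equation}\label{eq:star}
A^*=\Theta^*U^*+\epsilon^*,\qquad \pr(U^*\in du)\propto\exp(x_0^{\T}u)F(du).
\end{equation}
Here $U^*,\epsilon_1^*,\ldots,\epsilon_p^*$ are independent, $\epsilon_j^*\sim\mathcal N(0,1)$ for $j\in J_0$, $\epsilon_j^*\sim\mathcal N(0,1/\kappa_j)$ for $j\in J\setminus J_0$, and $\epsilon_j^*$ has the distribution of $\epsilon_j$ for $j\notin J$.

\begin{lemma}\label{lem:key}
Assume (A2) and let $e$ be admissible. If a distribution function $\wt G$ and coefficients $(\wt\alpha,\wt\beta,\wt\gamma)$ satisfy
\begin{equation}\label{eq:equiv}
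E\{G(\alpha+\beta^{\T}A+\gamma^{\T}U)\mid A\}=E\{\wt G(\wt\alpha+\wt\beta^{\T}A+\wt\gamma^{\T}U)\mid A\}
\end{equation}
almost surely, then \eqref{eq:equiv} also holds with $(A^*,U^*)$ in place of $(A,U)$.
\end{lemma}

\begin{remark}
If $G$ is known, non-degenerate and not normal, the proof of Theorem \ref{thm:main} shows that the identified set is given by $c=1$, $\wt\alpha=\alpha$ and the ellipsoid $\{h\in\cH:q(h)=0\}$. Suppose that $\gamma$ is not orthogonal to $\cH$. If $\cH$ has dimension one, the ellipsoid consists of two points, at which the projections of $\wt\gamma$ on $\cH$ are opposite. One sign restriction then gives identification, whatever $k$ is. For normal $T$ all small $h\in\cH$ are possible, and for degenerate $T$ all $c>0$ are. Taking $k=1$ and $(U,\epsilon)$ normal gives Theorem 1 of \citet{kong2022}. If $\cH$ has dimension two or more, the ellipsoid is a continuum, in agreement with the counterexample of \citet{miao2023}. Thus it is the dimension of $\cH$ that matters, and not that of $U$.
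\end{remark}

\begin{remark}\label{rem:null}
Outside the Gaussian model, (A3) cannot be weakened to non-constancy of $\pr(Y=1\mid A)$. Let $k=1$, let the errors be standard normal, and let $U$ be non-normal with support unbounded in both directions, so that $\cH=\{0\}$. Take $\alpha=0$, $\beta=0$ and $\gamma=1$. Given $A=a$, the distribution of $U$ is proportional to $\exp(zu-\|\Theta\|^2u^2/2)F(du)$, where $z=\Theta^{\T}a$. It increases stochastically with $z$ and escapes to $\pm\infty$ with $z$. Hence $\pr(Y=1\mid A=a)=Q(\Theta^{\T}a)$ for a continuous distribution function $Q$. The structure with $\wt\alpha=0$, $\wt\beta=\Theta$, $\wt\gamma=0$ and link $Q$ is equivalent to the true one, yet in it the treatments have an effect.
\end{remark}

Finally, suppose that covariates $X$ are observed, and that
\begin{equation}\label{eq:X}
A=\Theta U+BX+\epsilon,\qquad Y(a)=1(T\leq\alpha+\beta^{\T}a+\gamma^{\T}U+\eta^{\T}X),
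\end{equation}
with $(U,\epsilon,T)$ as before and independent of $X$. Equivalence now refers to the distribution of $(X,A,Y)$. The covariates may be discrete.

\begin{theorem}\label{thm:X}
Suppose that \eqref{eq:X} and (A1)--(A3) hold, and that $X$ is not concentrated on an affine hyperplane. Then the equivalent structures are those of Theorem \ref{thm:set}, with $\wt B=B$ and $\wt\eta=c(\eta-B^{\T}K\Theta h)$. In particular, the conditions in either part of Theorem \ref{thm:main} remain sufficient for identifiability of $E\{Y(a)\}$.
\end{theorem}

\section{Discussion}

In a Gaussian treatment model, identification has to come from knowledge of the link and of a sign. We have shown that when $\cH=\{0\}$ it comes instead from the distribution of the treatments, which is observed. When $\cH\neq\{0\}$, Theorem \ref{thm:set} reduces a sensitivity analysis to a parameter of the dimension of $\cH$, even though the link is unrestricted.

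The results concern identification only. A natural estimator would fit the factor model to $A$ and then maximize the conditional likelihood of $Y$ over the coefficients and a monotone link, but we have not analysed it. When the errors are not normal, our proof uses the tails of the treatment distribution, and arguments of that kind can go with slow rates of estimation \citep{khan2010}.

The linearity of \eqref{eq:A} and of the index in \eqref{eq:Y} remain substantive assumptions. We have not treated models in which too few errors are regular, as when all errors are bounded. Nor have we classified the coefficients that violate (A3). Remark \ref{rem:null} shows that these can include the null hypothesis $\beta=0$, and that identification can fail there.

\section*{Appendix}

\subsection*{Notation and preliminary facts}

We write $\psi_V$ for the continuous logarithm of $\phi_V$ near the origin, with $\psi_V(0)=0$. If $V$ has an exponential moment and $\phi_{V'}=\phi_V$ near the origin, then $V'$ has the same moments as $V$, so $V'\eqd V$. In particular, a real variable $V$ is normal or degenerate if $\psi_V$ is a polynomial of degree at most two near the origin. If $V$ is real and has an exponential moment, $\phi_V$ is analytic and its real zeros are isolated. We also use four elementary facts.

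(F1) Under (A2), $\Lambda(x)=\log E\{\exp(x^{\T}U)\}$ is real analytic on $\mathbb B=\{x:\|x\|<\rho\}$, and
\[
h\in\cG\quad\text{if and only if}\quad\nabla^2\Lambda(x)h=h\text{ for all }x\in\mathbb B .
\]
Indeed, $h\in\cG$ gives $h^{\T}\nabla\Lambda(x)=h^{\T}x$, which we differentiate. Conversely, the displayed identity and $\nabla\Lambda(0)=0$ give $\Lambda(x+sh)=\Lambda(x)+s^2\|h\|^2/2$ for small $s$ and small $x$ orthogonal to $h$. The moment generating function therefore factorizes as required. It follows that $\cG$ is a subspace.

(F2) Let $h\in\cG$ and $x_0\in\mathbb B$, and let $U^*$ have distribution proportional to $\exp(x_0^{\T}u)F(du)$. Then $h^{\T}U^*\sim\mathcal N(h^{\T}x_0,\|h\|^2)$, independently of the projection of $U^*$ orthogonal to $h$. Hence, for all $x$ and $s$,
\[
\phi_{U^*}(x-sh)=\phi_{U^*}(x)\exp(-\ii sh^{\T}x_0+sh^{\T}x-s^2\|h\|^2/2).
\]

(F3) If a $p\times k$ matrix $\Theta$ has rank $k$ after any one row is deleted, and $\Gamma$ is a complex matrix with $\Theta\Gamma\Theta^{\T}$ diagonal, then $\Gamma=0$. Indeed, $\Theta\Gamma\theta_j$ vanishes outside its $j$th entry, so $\Gamma\theta_j=0$ for every $j$.

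(F4) Let $\psi$ be continuous at $0$ with $\psi(0)=0$, and let $\mu>0$, $\mu\neq1$. If near the origin $\psi(\mu s)-\psi(s)$ is $O(s^2)$, or is a polynomial of degree at most two, then so is $\psi$. To see this, take $\mu<1$ without loss of generality and write $\psi(s)=\sum_{n\geq0}\{\psi(\mu^ns)-\psi(\mu^{n+1}s)\}$. This iteration is the one used for Lemma 1 of \citet{kong2022}.

\subsection*{Proof of Theorem \ref{thm:main}}

We apply Theorem \ref{thm:set}, which is proved below.

(a) Either of the stated conditions forces $h=0$. This is trivial if $\cH=\{0\}$. If $\gamma$ is orthogonal to $\cH$ and $h\neq0$, then $q(h)>0$, and \eqref{eq:link} gives $T$ a normal component. With $h=0$, equations \eqref{eq:coef} and \eqref{eq:link} only multiply both sides of the inequality in \eqref{eq:Y} by $c$, which leaves $E\{Y(a)\}$ unchanged.

Suppose that neither condition holds. If $\gamma$ is not orthogonal to $\cH$, choose $h\in\cH$ with $\gamma^{\T}h>0$, so that $q(th)<0$ for small $t>0$. Otherwise $T$ has a normal component, and we choose any non-zero $h\in\cH$. In both cases, for all small $t\geq0$, the function $\phi_T(s)\exp\{q(th)s^2/2\}$ is the characteristic function of a variable $T_t$, which we take independent of $U$. Taking $c=1$ and $\wt\alpha=\alpha$ gives an equivalent structure with mean potential outcome
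\[
m_t(a)=\pr\{W_t\leq(\beta+tK\Theta h)^{\T}a\},\qquad W_t=T_t-\alpha-(\gamma-tMh)^{\T}U .
\]
Put $N=\Theta^{\T}K\Theta$. We have $\Theta h\neq0$, and $\kappa_j>0$ whenever $\theta_j^{\T}h\neq0$. Thus $h^{\T}Nh>0$ and $K\Theta h\neq0$.

Assume that $m_t=m_0$ for all small $t>0$. Comparing limits along rays shows that $\beta\neq0$ and that $\beta+tK\Theta h$ is a positive multiple of $\beta$. Hence $K\Theta h=\nu\beta$ with $\nu\neq0$, and $W_t\eqd(1+\nu t)W_0$. For a fixed $t$ this gives
\[
\log|\phi_T\{(1+\nu t)s\}|-\log|\phi_T(s)|=O(s^2).
\]
By (F4), $\log|\phi_T(s)|=O(s^2)$, so $T$ has finite variance. Now $\var(W_t)=\var(T)-q(th)+\|\gamma-tMh\|^2$. Substituting $M=I_k+N$, we obtain
\[
\var(T)+\|\gamma-tNh\|^2+t^2h^{\T}Nh=(1+\nu t)^2\var(W_0).
\]
Both sides are polynomials in $t$, so they agree for every real $t$. At $t=-1/\nu$ the left side is positive and the right side is zero. This contradiction shows that $E\{Y(a)\}$ is not identifiable.

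(b) Now $\wt T\eqd T$. Suppose first that $T$ is not normal. By \eqref{eq:link}, $\psi_T(s/c)-\psi_T(s)$ is a polynomial of degree at most two near the origin, so (F4) forces $c=1$. Then \eqref{eq:link} is equivalent to $\wt\alpha=\alpha$ and $q(h)=0$. If $\gamma$ is orthogonal to $\cH$, the only solution in $\cH$ is $h=0$. If $\gamma^{\T}h_1\neq0$ for some $h_1\in\cH$, then $2(\gamma^{\T}h_1)h_1/(h_1^{\T}Mh_1)$ is a second solution.

Suppose next that $T\sim\mathcal N(\mu,\sigma^2)$ with $\sigma>0$. Then \eqref{eq:link} reads $\sigma^2/c^2=\sigma^2-q(h)$ and $(\mu-\wt\alpha)/c=\mu-\alpha$. These equations can be solved for every small $h\in\cH$, and $h=0$ gives $c=1$ and $\wt\alpha=\alpha$.

Since $(\wt\beta,\wt\gamma)$ determines $h$ and $\Theta$ has rank $k$, different values of $h$ give different values of $(\wt\beta,\Theta\wt\gamma)$. This proves (b).

\subsection*{Proof of Theorem \ref{thm:set}}

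Consider a structure equivalent to the true one.

\emph{Step 1: the treatment model.} Near the origin,
\[
\psi_A(t)-\sum_j\psi_{A^{(j)}}(t_j)=\psi_U(\Theta^{\T}t)-\sum_j\psi_U(\theta_jt_j).
\]
The right side is twice continuously differentiable. Its mixed derivatives
\begin{equation}\label{eq:mixed}
\theta_i^{\T}\nabla^2\psi_U(\Theta^{\T}t)\theta_j\qquad(i\neq j)
\end{equation}
are therefore the same in both structures. At $t=0$, this says that $\Theta\Theta^{\T}$ and $\wt\Theta\wt\Theta^{\T}$ agree off the diagonal.

Fix $j$. By (A1) there are disjoint sets $I_1,I_2$ of $k$ rows, not containing $j$, with $\Theta_{I_1}$ and $\Theta_{I_2}$ invertible. As $\wt\Theta_{I_1}\wt\Theta_{I_2}^{\T}=\Theta_{I_1}\Theta_{I_2}^{\T}$, we have $\wt k\geq k$, and by symmetry $\wt k=k$. The formula
\[
\|\theta_j\|^2=(\theta_j^{\T}\Theta_{I_2}^{\T})(\Theta_{I_1}\Theta_{I_2}^{\T})^{-1}(\Theta_{I_1}\theta_j)
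\]
then holds in both structures, and involves only off-diagonal entries. So $\wt\Theta\wt\Theta^{\T}=\Theta\Theta^{\T}$, and after an orthogonal transformation $\wt\Theta=\Theta$.

By \eqref{eq:mixed} and (F3), $\psi_U$ and $\psi_{\wt U}$ have the same Hessian near the origin. Both vanish at the origin together with their gradients, so they agree near it, and $\wt U\eqd U$ by (A2). Finally, $\phi_{A^{(j)}}(y)=\phi_U(\theta_jy)\phi_{\epsilon_j}(y)$, and the first factor has isolated zeros, so $\wt\epsilon_j\eqd\epsilon_j$.

\emph{Step 2: passing to the limiting model.} We may now use the same $(A,U)$ in both structures, and equivalence becomes \eqref{eq:equiv}. Fix an admissible $e$ and form the model \eqref{eq:star}, independently of $T$ and $\wt T$. Put
\[
S=\alpha+\beta^{\T}A^*+\gamma^{\T}U^*-T,\qquad \wt S=\wt\alpha+\wt\beta^{\T}A^*+\wt\gamma^{\T}U^*-\wt T .
\]
By Lemma \ref{lem:key}, $\pr(S\geq0\mid A^*)=\pr(\wt S\geq0\mid A^*)$ almost surely.

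\emph{Step 3: recovering the latent outcome.} Take $d$ as in (ii), scaled so that $b^{\T}d=1$, and let $g=\Theta^{\T}Kd\in\cG$. Define $v_j=d_j+\theta_j^{\T}g$ for $j\in J_0$, and $v_j=\kappa_jd_j$ otherwise. By (ii), if $j\notin J_0$ and $d_j\neq0$, then $\kappa_j>0$ and $\epsilon_j^*\sim\mathcal N(0,1/\kappa_j)$. Since $\Theta^{*\T}v=g$,
\[
V=v^{\T}A^*=g^{\T}U^*+v^{\T}\epsilon^* .
\]
By (F2), this is a sum of independent normal variables. They are jointly independent of the remaining errors and of the projection of $U^*$ orthogonal to $g$. Also $\var(V)>0$, since $v=0$ would imply $g=0$ and then $d=0$.

Put $Z=V/\var(V)$ and regress these normal variables on $Z$. The coefficient of $Z$ in $U^*$ is $g$. Its coefficient in $\epsilon_j^*$ is $v_j$ for $j\in J_0$, and $d_j$ otherwise. Therefore
\[
U^*=U^\circ+gZ,\qquad A^*=A^\circ+(\Theta g+d)Z,\qquad Z\ind(U^\circ,A^\circ).
\]
Let $\wt b=\wt\beta+K\Theta(\Theta^{\T}\wt\beta+\wt\gamma)$ and $c=\wt b^{\T}d$. Then $S=S^\circ+Z$ and $\wt S=\wt S^\circ+cZ$, with $Z$ independent of $(A^\circ,S^\circ,\wt S^\circ)$. Both $A^\circ$ and $Z$ are functions of $A^*$, so for each Borel set $D$,
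\[
\pr(A^\circ\in D,\,-S^\circ\leq z)=\pr(A^\circ\in D,\,-\wt S^\circ\leq cz)
\]
for almost every $z\in\R$. For $D=\R^p$, the left side increases from $0$ to $1$, so $c>0$. Both sides are then right-continuous, and the equality holds for all $z$. Hence $(A^\circ,S^\circ)\eqd(A^\circ,\wt S^\circ/c)$. Adding back the independent variable $Z$ gives
\begin{equation}\label{eq:latent}
(A^*,S)\eqd(A^*,\wt S/c).
\end{equation}

\emph{Step 4: the functional equation.} Let $\Delta=\wt\beta/c-\beta$ and $h=\gamma-\wt\gamma/c-\Theta^{*\T}\Delta$. Subtract $\beta^{\T}A^*$ from the last coordinate in \eqref{eq:latent} and take characteristic functions. For all $t\in\R^p$ and $s\in\R$,
\begin{multline}\label{eq:cf}
\phi_{\alpha-T}(s)\,\phi_{U^*}(\Theta^{*\T}t+s\gamma)\prod_j\phi_{\epsilon_j^*}(t_j)\\
=\phi_{(\wt\alpha-\wt T)/c}(s)\,\phi_{U^*}(\Theta^{*\T}t+s\gamma-sh)\prod_j\phi_{\epsilon_j^*}(t_j+s\Delta_j).
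\end{multline}
Near the origin it follows that, for some function $\chi$,
\begin{equation}\label{eq:log}
\psi_{U^*}(\Theta^{*\T}t+s\gamma)-\psi_{U^*}(\Theta^{*\T}t+s\gamma-sh)
=\sum_j\{\psi_{\epsilon_j^*}(t_j+s\Delta_j)-\psi_{\epsilon_j^*}(t_j)\}+\chi(s).
\end{equation}
The left side is smooth. For fixed $s$, the right side is a sum of functions of single coordinates of $t$. The Hessian of the left side in $t$ is therefore diagonal. By (iii) and (F3), $\nabla^2\psi_{U^*}(x)=\nabla^2\psi_{U^*}(x-sh)$ for all small $x$ and $s$. Thus the directional derivative $\partial_h\nabla^2\psi_{U^*}$ vanishes near the origin.

By (A2), $x_0\in\mathbb B$, and $\psi_{U^*}(x)=\Lambda(x_0+\ii x)-\Lambda(x_0)$ for the holomorphic extension of $\Lambda$ near $x_0$. So all Taylor coefficients of $\partial_h\nabla^2\Lambda$ at $x_0$ vanish, and $\partial_h\nabla^2\Lambda=0$ on $\mathbb B$. This matrix is the Jacobian of $x\mapsto\nabla^2\Lambda(x)h$, which is therefore constant and equal to $\nabla^2\Lambda(0)h=h$. By (F1), $h\in\cG$.

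By (F2), the left side of \eqref{eq:log} now equals $-st^{\T}\Theta^*h$ plus a function of $s$. Subtracting the equation at $t=0$ from that at $t=y\delta_j$ gives, for small $y$ and $s$,
\begin{equation}\label{eq:cauchy}
\psi_{\epsilon_j^*}(y+s\Delta_j)-\psi_{\epsilon_j^*}(y)-\psi_{\epsilon_j^*}(s\Delta_j)=-sy\,(\Theta^*h)_j .
\end{equation}
If $\Delta_j\neq0$, then $\psi_{\epsilon_j^*}(y)+y^2(\Theta^*h)_j/(2\Delta_j)$ is continuous and additive near the origin, hence linear, and $\epsilon_j^*$ is normal. There are thus three cases.
\begin{itemize}
\item If $\epsilon_j$ is not normal and $e_j=0$, then $\Delta_j=0$, and \eqref{eq:cauchy} gives $\theta_j^{\T}h=0$.
\item If $j\in J_0$, then $\epsilon_j^*$ is standard normal and $(\Theta^*h)_j=0$, so \eqref{eq:cauchy} gives $\Delta_j=0$.
\item Otherwise $\epsilon_j^*\sim\mathcal N(0,1/\kappa_j)$, and \eqref{eq:cauchy} gives $\Delta_j=\kappa_j\theta_j^{\T}h$.
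\end{itemize}
In every case $\Delta_j=\kappa_j\theta_j^{\T}h$. Hence $\Delta=K\Theta h$ and $\Theta^{*\T}\Delta=\Theta^{\T}K\Theta h$, which yields \eqref{eq:coef}.

Equation \eqref{eq:coef} implies $\Theta^{\T}\wt\beta+\wt\gamma=c(\Theta^{\T}\beta+\gamma-h)$, and so $\wt b=cb$. As $b\neq0$ and $M$ is invertible, $(c,h)$ is determined by $(\wt\beta,\wt\gamma)$. In particular, it does not depend on the choice of $e$. If $\cG=\{0\}$, then $h=0$. Otherwise, by (A3), each non-normal error falls in the first case above for some admissible $e$. Either way, $h\in\cH$.

Since $\lambda_j=0$ for normal errors and $\theta_j^{\T}h=0$ for the others, $h^{\T}x_0=0$. Also, $\Delta_j\neq0$ only if $\epsilon_j$ is normal. For all $t$ and $s$, we therefore have
\begin{equation}\label{eq:factors}
\begin{aligned}
\phi_{U^*}(\Theta^{*\T}t+s\gamma-sh)&=\phi_{U^*}(\Theta^{*\T}t+s\gamma)\exp(st^{\T}\Theta h+s^2\gamma^{\T}h-s^2\|h\|^2/2),\\
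\prod_j\phi_{\epsilon_j^*}(t_j+s\Delta_j)&=\Big\{\prod_j\phi_{\epsilon_j^*}(t_j)\Big\}\exp(-st^{\T}\Theta h-s^2h^{\T}\Theta^{\T}K\Theta h/2),
\end{aligned}
\end{equation}
where we used $\Theta^*h=\Theta h$. The two exponential factors multiply to $\exp\{-q(h)s^2/2\}$. Put $t=0$ in \eqref{eq:cf} and cancel $\phi_{U^*}(s\gamma)$, whose zeros are isolated. By continuity, and after replacing $s$ by $-s$, we obtain \eqref{eq:link}.

\emph{Converse.} Let \eqref{eq:coef} and \eqref{eq:link} hold with $c>0$ and $h\in\cH$, and put $\Delta=K\Theta h$. By (F2) with $x_0=0$, the identities \eqref{eq:factors} hold with all stars removed, and hence so does \eqref{eq:cf}. This is \eqref{eq:latent} for the original $(A,U)$. The two structures therefore give the same distribution of $(A,Y)$.

\subsection*{Proof of Lemma \ref{lem:key}}

Let $P$ be the distribution of $(U,\epsilon)$. For a point $(u,z)$, write $a=\Theta u+z$, $\ell=\alpha+\beta^{\T}a+\gamma^{\T}u$ and $\wt\ell=\wt\alpha+\wt\beta^{\T}a+\wt\gamma^{\T}u$, and define $\wt b$ as in Step 3 above. The letter $C$ denotes finite constants that do not depend on $n$.

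For $j\in J$, write $f_j(y)=\exp\{-\kappa_jy^2/2+r_j(y)\}$. By (A2), we can choose $L_j>\max(|\lambda_j^+|,|\lambda_j^-|)$ with $\sum_{j\in J}L_j\|\theta_j\|<\rho$. The function $r_j$ is continuous, and $r_j'(y)\to\lambda_j^\pm$ as $y\to\pm\infty$. Hence, for all $y$,
\begin{equation}\label{eq:r}
|r_j(ne_j+y)-r_j(ne_j)|\leq C+L_j|y|,\qquad\lim_{n\to\infty}\{r_j(ne_j+y)-r_j(ne_j)\}=\lambda_jy .
\end{equation}

Let $g=\Theta^{\T}Ke$, and let $P_n$ be the distribution of $(U-ng,\epsilon-ne)$. Since $g\in\cG$, the distribution of $U-ng$ has density $\exp(-ng^{\T}u-n^2\|g\|^2/2)$ with respect to $F$. Using $g^{\T}u+e^{\T}Kz=e^{\T}Ka$, we find
\begin{equation}\label{eq:RN}
\frac{dP_n}{dP}\propto\exp(-ne^{\T}Ka)\,w_n,\qquad
w_n=\prod_{j\in J}\exp\{r_j(ne_j+z_j)-r_j(ne_j)-r_j(z_j)\}.
\end{equation}
The factor $\exp(-ne^{\T}Ka)$ depends on the treatments only, and so has no effect on conditional expectations given them.

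The shift changes $a$ by a constant. By \eqref{eq:equiv} and $b^{\T}e=0$, the function $G(\ell)-\wt G(\wt\ell+n\wt b^{\T}e)$ therefore has conditional mean zero given $a$ under $P_n$. Let $\omega(a)$ be bounded and measurable, and zero unless $|a^{(j)}|\leq R$ for all $j\in J$, where $R<\infty$. Then $\omega(a)\exp(ne^{\T}Ka)$ is bounded, and \eqref{eq:RN} gives
\begin{equation}\label{eq:n}
\int\{G(\ell)-\wt G(\wt\ell+n\wt b^{\T}e)\}\,\omega(a)\,w_n\,dP=0 .
\end{equation}
By \eqref{eq:r}, $w_n$ converges pointwise to $w=\prod_{j\in J}\exp\{\lambda_jz_j-r_j(z_j)\}$, and
\[
\int|\omega|\sup_nw_n\,dP\leq C\int\prod_{j\in J}\Big\{\int_{|y+\theta_j^{\T}u|\leq R}\exp(L_j|y|)\,dy\Big\}F(du)\leq C\,E\{\exp(\rho\|U\|)\}<\infty .
\]
We may thus pass to the limit in \eqref{eq:n} by dominated convergence.

Suppose that $\wt b^{\T}e\neq0$. Then $\wt G(\wt\ell+n\wt b^{\T}e)$ tends everywhere to $1$, or everywhere to $0$. As $w>0$ and $R$ is arbitrary, $G(\ell)$ equals that constant $P$-almost surely. Take $d$ as in (ii). Formula \eqref{eq:RN}, applied to $\pm d$, shows that $P$ has the same null sets as its translates by multiples of $(\Theta^{\T}Kd,d)$. So $G(\ell+mb^{\T}d)$ equals the same constant almost surely for every integer $m$. This is impossible, because $b^{\T}d\neq0$ and $G$ has limits $0$ and $1$. Hence $\wt b^{\T}e=0$, and
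\[
\int\{G(\ell)-\wt G(\wt\ell)\}\,\omega(a)\,w\,dP=0 .
\]

In the measure $w\,dP$, each $z_j$ with $j\in J$ has density $\exp(-\kappa_jz_j^2/2+\lambda_jz_j)$, where $z_j=a^{(j)}-\theta_j^{\T}u$. Multiply this measure by
\[
\prod_{j\in J}\exp(-\lambda_ja^{(j)})\prod_{j\in J_0}\exp\{-(a^{(j)})^2/2\},
\]
a factor that can be absorbed into $\omega$. In the coordinates $(a,u)$, the result is proportional to the distribution of $(A^*,U^*)$. Letting $R\to\infty$ completes the proof.

\subsection*{Proof of Proposition \ref{prop:A3}}

(a) In the first situation $e=0$ is admissible, since (A1) implies (iii). If $(U,\epsilon)$ is normal, then $\cE=\R^p$, so (A3) is equivalent to $b\neq0$. Moreover, $b=K\cov(A,\beta^{\T}A+\gamma^{\T}U)$. If $b=0$, the index is independent of $A$ and $\pr(Y=1\mid A)$ is constant. If $b\neq0$, this probability is a distribution function evaluated at a non-zero linear function of $A$, and is not constant.

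(b) Let $\Pi$ be the orthogonal projection onto $\cG^\perp$, and let $m$ be its rank. For almost every $\Theta$, any $k$ of the $\theta_j$ are linearly independent, and so are any $m$ of the $\Pi\theta_j$. Fix such a $\Theta$, which satisfies (A1), and any $\gamma$. Since $\det(I_p+K\Theta\Theta^{\T})=\det M>0$, the map $\beta\mapsto b$ is an affine bijection. We claim that for each set $I$ of $m+2$ treatments with regular errors, and for almost every $b$, some admissible vector is supported in $I$.

If $\kappa_i=\kappa_j=0$ for distinct $i,j\in I$, take $e=b_j\delta_i-b_i\delta_j$ and $d=\delta_i$. Properties (i) and (ii) hold when $b_ib_j\neq0$. Property (iii) holds because $p\geq k+3$ in this case.

Otherwise, the vectors $\kappa_j\Pi\theta_j$ $(j\in I)$ span $\cG^\perp$, and still do so when any one is removed. The elements of $\cE$ supported in $I$ then form a plane, in which each equation $e_j=0$ $(j\in I)$ defines a line. For almost every $b$, the equation $b^{\T}e=0$ defines a line in this plane different from all of these. Take $e\neq0$ on that line, and $d$ in the plane but off the line. Then (i) and (ii) hold. So does (iii), because at most one row is set to zero and $p\geq k+2$.

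This proves the claim, and since $m\leq k$ an admissible vector exists. If $\cG\neq\{0\}$, then $m+2\leq k+1$, so $I$ can be chosen to avoid any given treatment. Hence (A3) holds.

\subsection*{Proof of Theorem \ref{thm:X}}

In an equivalent structure, $\wt\Theta\wt U+\wt\epsilon\eqd\Theta U+\epsilon+(B-\wt B)x$ for almost every value $x$ of $X$. No probability distribution is invariant under a non-zero shift. So $(B-\wt B)X$ is almost surely constant, and $\wt B=B$.

Put $\zeta=\eta+B^{\T}\beta$ and $\wt\zeta=\wt\eta+B^{\T}\wt\beta$. Given $X=x$, the pair $(A-Bx,Y)$ follows \eqref{eq:A} and \eqref{eq:Y}, with intercepts $\alpha+\zeta^{\T}x$ and $\wt\alpha+\wt\zeta^{\T}x$ in the two structures. Theorem \ref{thm:set} applies for almost every $x$. The resulting $(c,h)$ is determined by $(\wt\beta,\wt\gamma)$, and so does not depend on $x$. Equation \eqref{eq:link} with these intercepts then shows that $(\wt\zeta/c-\zeta)^{\T}X$ is almost surely constant, whence $\wt\zeta=c\zeta$. This gives $\wt\eta=c(\eta-B^{\T}K\Theta h)$, and \eqref{eq:link} with the intercepts $\alpha$ and $\wt\alpha$.

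The converse follows by applying Theorem \ref{thm:set} for each $x$. Finally, the conditions of Theorem \ref{thm:main} force $h=0$ as before, and then the two structures differ only by a rescaling of the inequality in \eqref{eq:X}.

\end{document}
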